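# The Spectral PRP Projection Method Has Worst-Case Complexity Θ(ε⁻³) on Smooth Monotone Equations When Its Initial Step Exceeds 1/L

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how many iterations the spectral PRP projection algorithm of Guo and Wan can need to find a point with residual at most $\varepsilon$. For a solvable monotone equation whose function is $L$-Lipschitz and has a Lipschitz Jacobian, we prove the bound $O(\varepsilon^{-3})$. It holds for all values of the parameters and is independent of the dimension, whereas the usual argument gives only $O(\varepsilon^{-4})$. If the initial trial step exceeds $1/L$, a family of linear systems in four unknowns attains the bound. Otherwise, $O(\varepsilon^{-2})$ iterations suffice. Under an additional error bound of order $p\ge2$, which allows singular solutions, the bound becomes $O(\varepsilon^{-3+2/p})$. This is also attained when the initial step exceeds $1/L$ and the error bound constant is small enough.

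## 1. Introduction

Monotone equations arise as optimality conditions of convex programs and saddle point problems. Large ones are often solved by derivative-free projection methods. We consider

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and

$$(F(x)-F(y))^T(x-y)\ge0\quad\forall x,y\in\mathbb R^n.\tag{2}$$

The norm is Euclidean, and $X^*$ denotes the solution set.

The projection technique is due to Solodov and Svaiter [1]. In its derivative-free versions, a step length $\alpha_k$ is reduced from an initial value $s$ until $z_k=x_k+\alpha_kd_k$ satisfies

$$-F(z_k)^Td_k\ge\sigma\alpha_k\gamma_k\|d_k\|^2.\tag{3}$$

Then $x_k$ is projected onto the hyperplane through $z_k$ with normal $F(z_k)$. Zhang and Zhou [2] took $\gamma_k=1$, and Li and Li [3] took $\gamma_k=\|F(z_k)\|$. Ou and Li [4] used a convex combination of these weights that stays bounded away from zero. To avoid choosing its coefficient, Guo and Wan [5] proposed

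$$\gamma_k=\min\{1,\|F(z_k)\|\}\tag{4}$$

together with a spectral Polak–Ribière–Polyak (PRP) direction. They proved $\liminf_k\|F(x_k)\|=0$ and reported good performance on large-scale and singular problems, but gave no rate.

Rates are available for related methods. Monteiro and Svaiter [6] proved an $O(\varepsilon^{-2})$ residual bound for the hybrid proximal extragradient method. Yoon et al. [7] analyzed the projection step with $d_k=-F(x_k)$ under a relative bound on $\|F(z_k)-F(x_k)\|$. Complexity bounds for a subspace inertial method appear in [8], and local linear convergence of some PRP-type projection methods in [9].

The usual route to such results is to show that each step is at least proportional to the residual. The weight (4) guarantees only a step proportional to the squared residual, and the same route then gives $O(\varepsilon^{-4})$. We know of no published result that identifies the true order on smooth equations.

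We answer three questions about the algorithm of [5]. Here $F$ is monotone and $L$-Lipschitz, and there is a solution within distance $R$ of $x_0$, with $R$ in a fixed bounded range.

1. *What rate can be added to its convergence theorem?* If the Jacobian is Lipschitz, the algorithm stops within $O(R^2\varepsilon^{-3})$ iterations (Theorem 8).
2. *Can this be improved?* Not when $sL>1$, even for linear systems in $\mathbb R^4$ (Theorem 12). When $sL\le1$, the bound is $O(R^2\varepsilon^{-2})$ (Proposition 9).
3. *What happens for singular equations?* With a Lipschitz Jacobian and an error bound of order $p\ge2$, the bound is $O(\varepsilon^{-3+2/p})$. It is sharp when $sL>1$ and the error bound constant is small enough (Theorem 15).

Section 2 recalls the algorithm, and Section 3 proves the upper bounds. The examples are constructed in Section 4. Section 5 treats singular equations, and Section 6 concludes.

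## 2. Statement of the Algorithm

*2.1. Search Direction.* Write $F_k=F(x_k)$. In [5], $d_0=-F_0$ and $d_k=-\theta_kF_k+\beta_kd_{k-1}$, where

$$\theta_k=\frac{d_{k-1}^T(F_k-F_{k-1})}{\|F_{k-1}\|^2}-\frac{(d_{k-1}^TF_k)(F_k^TF_{k-1})}{\|F_k\|^2\|F_{k-1}\|^2},\qquad\beta_k=\frac{F_k^T(F_k-F_{k-1})}{\|F_{k-1}\|^2}.$$

By [5, Proposition 1], $F_k^Td_k=-\|F_k\|^2$ for all $k$. Substitution gives $\theta_k=1+\beta_kF_k^Td_{k-1}/\|F_k\|^2$. Hence

$$d_k=-F_k+e_k,\qquad e_0=0,\qquad e_k=\beta_k\Pi_kd_{k-1},\tag{5}$$

where $\Pi_k$ is the orthogonal projector onto $F_k^\perp$. This is the two-term PRP direction also used in [3].

*2.2. Line Search and Projection.* Fix $s>0$, $\sigma>0$, $\rho\in(0,1)$ and $\varepsilon\in(0,1]$.

**Algorithm 1** ([5], without a cap on the number of iterations). For $k=0,1,\dots$:

- *Step 1.* If $\|F_k\|<\varepsilon$, return $x_k$. Otherwise compute $d_k$ by (5).
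- *Step 2.* Take the largest $\alpha_k\in\{s,s\rho,s\rho^2,\dots\}$ satisfying (3) with the weight (4). Put $g_k=F(z_k)$.
- *Step 3.* If $\|g_k\|\le\varepsilon$, return $z_k$. Otherwise set

$$u_k=\frac{g_k}{\|g_k\|},\qquad t_k=u_k^T(x_k-z_k),\qquad x_{k+1}=x_k-t_ku_k.\tag{6}$$

*Remark 1.* Both stopping tests belong to the algorithm of [5], and our upper bounds use both. We denote by $N$ the number of projections (6) performed. Thus $\|F_k\|\ge\varepsilon$ and $\|g_k\|>\varepsilon$ for $k<N$.

## 3. Complexity

We work under the following assumptions.

*Assumption 2.* $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

*Assumption 3.* $X^*\ne\emptyset$ and $\operatorname{dist}(x_0,X^*)\le R\le D$.

*Assumption 4.* $F$ is differentiable, and $\|F'(x)-F'(y)\|\le M\|x-y\|$ for all $x,y$.

The first two are the assumptions of [5]. In this section, the positive constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $s,\sigma,\rho,L,D$ and, where Assumption 4 is used, on $M$. They may change from line to line. Put

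$$a_k=\frac{t_k}{\|F_k\|},\qquad r_k=\frac{\|d_k\|}{\|F_k\|},\qquad\xi_k=\frac{\|e_k\|}{\|d_k\|}.$$

Since $e_k\perp F_k$, we have $r_k\ge1$ and $\xi_k^2=1-r_k^{-2}$. We call $k$ *regular* if $r_k^2\le2$.

**Lemma 5.** *Suppose that Assumptions 2 and 3 hold. Let $k<N$ and $x^*\in X^*$.*

*(1) The distance to $x^*$ does not increase, and*

$$\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2=t_k^2+2t_ku_k^T(z_k-x^*).\tag{7}$$

*(2) We have*

$$\frac{\sigma\|x_k-z_k\|^2}{\max\{1,\|g_k\|\}}\le t_k\le\|x_k-z_k\|,\qquad F_k^Tu_k=\frac{t_k}{\alpha_k}+e_k^Tu_k.\tag{8}$$

*(3) Every line search, including a final one, returns $\alpha_k\ge\min\{s,\rho/((L+\sigma)r_k^2)\}$. If $k<N$ is regular, then*

$$\alpha_k\ge c,\qquad\|g_k\|\le C\|F_k\|,\qquad c\|F_k\|^2\le t_k\le C\|F_k\|.\tag{9}$$

*(4) Whenever $d_{k+1}$ is computed,*

$$\frac{\|e_{k+1}\|}{\|F_{k+1}\|}\le La_kr_k\le\frac L{\sigma\varepsilon}.\tag{10}$$

*Moreover, for $i\le j<N$,*

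$$\sum_{k=i}^j\xi_k^2\le1+2\log r_i+L^2\sum_{k=i}^ja_k^2.\tag{11}$$

*Proof.* (1) Expanding (6) gives (7), the standard identity behind [1]. Its last term is nonnegative by (2).

(2) Use $t_k=-\alpha_ku_k^Td_k$ together with (3), (4) and (5).

(3) A rejected step $\alpha$ satisfies

$$\|F_k\|^2-\alpha L\|d_k\|^2\le-F(x_k+\alpha d_k)^Td_k<\sigma\alpha\|d_k\|^2,$$

which gives the bound on $\alpha_k$. For regular $k$, it follows that $c\|F_k\|\le\|x_k-z_k\|\le C\|F_k\|$. Also $\|F_k\|\le LD$ by (1). Now (9) follows from (8) and Lipschitz continuity.

(4) The first inequality in (10) follows from $|\beta_{k+1}|\le Lt_k\|F_{k+1}\|/\|F_k\|^2$. By (2) and (3),

$$\sigma\alpha_k\varepsilon\|d_k\|^2\le-g_k^Td_k\le-F_k^Td_k=\|F_k\|^2.$$

Hence $a_kr_k\le\alpha_kr_k^2\le1/(\sigma\varepsilon)$. Finally, $r_{k+1}^2\le1+L^2a_k^2r_k^2$, so

$$\log r_{k+1}^2-\log r_k^2\le\log(1-\xi_k^2+L^2a_k^2)\le L^2a_k^2-\xi_k^2.$$

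Sum over $i\le k<j$ and use $r_j\ge1$ and $\xi_j\le1$. □

By (7) and (11), only $O(R^2\varepsilon^{-2})$ indices fail to be regular. The others have $t_k\ge c\varepsilon^2$, so (7) gives $N=O(R^2\varepsilon^{-4})$. To do better, we use the last term of (7), which this argument discards.

**Lemma 6.** *Suppose that Assumptions 2 and 4 hold. For $x^*\in X^*$, define $\Psi(z)=F(z)+F'(x^*)^T(z-x^*)$. Then, for all $y,z$,*

$$\|\Psi(z)\|^2\le(4L+2M\|z-x^*\|)\,F(z)^T(z-x^*),\tag{12}$$

$$(F(y)-F(z))^T(y-z)\le(\|\Psi(y)\|+\|\Psi(z)\|)\,\|y-z\|.\tag{13}$$

*Proof.* Take $x^*=0$. For every $w$, we have $\|F(w)-F'(0)w\|\le M\|w\|^2/2$ and $F(w)^Tw\le L\|w\|^2$. Therefore

$$0\le(F(z)-F(w))^T(z-w)\le F(z)^Tz-\Psi(z)^Tw+\Big(L+\frac M2\|z\|\Big)\|w\|^2.$$

Minimizing over $w$ gives (12). Since $w^TF'(0)w\ge0$ for all $w$, the left side of (13) is at most $(\Psi(y)-\Psi(z))^T(y-z)$. □

The next lemma is the main estimate. Its idea is that very short steps make $\|F_k\|$ grow, unless the trial points move in directions on which the symmetric part of the Jacobian is not small. By Lemma 6, such motion forces progress in (7). We state the lemma for an arbitrary interval of indices so that it can be reused in Section 5.

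**Lemma 7.** *Suppose that Assumptions 2, 3 and 4 hold. Let $J=\{k_0,\dots,k_1\}$ with $k_0\le k_1<N$. Suppose that $\|F_k\|\ge\eta>0$ on $J$, and that $\|x_{k_0}-x^*\|\le R_J\le D$ for some $x^*\in X^*$. Put*

$$Q=\frac{R_J^2}{\eta^2}+\log r_{k_0}+\#\{k\in J:\|g_k\|<\eta\}.$$

*Then $\#J\le CQ/\eta$.*

*Proof.* Since $\eta\le LR_J$, we have $Q\ge c$ and $\eta\le C$. Put $\vartheta_k=a_k+\xi_k$. By (7) and (11),

$$\sum_{k\in J}\Big(\frac{t_k^2+t_ku_k^T(z_k-x^*)}{\eta^2}+\vartheta_k^2\Big)\le CQ.\tag{14}$$

We write $\Delta$ for the forward difference in $k$.

*Step 1 (critical indices).* Let $0<\delta\le\min\{1/2,1/(2L)\}$. Call $k\in J$ *critical* if $\vartheta_k\le\delta$ and $\|g_k\|\ge\eta$. Such an index is regular. Define

$$y_k=x_k-\alpha_kF_k,\qquad G_k=F(y_k),\qquad W_k=\|F_k\|^2-2F_k^TG_k.$$

Since $z_k-y_k=\alpha_ke_k$, (8) and (9) give, for critical $k$,

$$\|F_k\|\le Ca_k,\qquad|F_k^Tu_k|+\|y_k-z_k\|+\|G_k-g_k\|\le C\vartheta_k\|F_k\|.\tag{15}$$

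Thus $F_k^TG_k=O(\delta)\|F_k\|^2$. Also $G_k=F_k-\alpha_kF'(x_k)F_k+O(\|F_k\|^2)$, and therefore

$$\frac{F_k^TF'(x_k)F_k}{\|F_k\|^2}=\frac1{\alpha_k}+O(\delta).\tag{16}$$

Call $k$ a *link* if both $k$ and $k+1$ are critical. At a link, $x_k$ and $F_k/\|F_k\|$ change by $O(\delta)$, so (16) gives $\Delta(1/\alpha_k)=O(\delta)$. Distinct admissible values of $1/\alpha$ differ by at least $(\rho^{-1}-1)/s$.

None of the constants so far depends on $\delta$. We now fix $\delta$ so small that

$$\alpha_{k+1}=\alpha_k\ \text{ at links},\qquad\tfrac12\|F_k\|^2\le W_k\le2\|F_k\|^2\ \text{ at critical indices}.\tag{17}$$

A *run* is a maximal interval of critical indices. By (14), the numbers of noncritical indices, of runs, and of indices that are not links are all $O(Q)$.

*Step 2 (an identity at links).* Let $k$ be a link, and put $\alpha=\alpha_k$ and $P_k=F'(x_k)+F'(x_k)^T$. Then $\Delta y_k=-t_ku_k-\alpha\Delta F_k$, and $\Delta F_k$, $\Delta y_k$, $\Delta G_k$ are all $O(t_k)$. We evaluate

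$$I_k=(F_k-G_k)^T\Delta y_k+\alpha F_k^T\Delta G_k$$

in two ways. First, by Assumption 4,

$$F_k-G_k=\alpha F'(x_k)F_k+O(\|F_k\|^2),\qquad\Delta G_k=F'(x_k)\Delta y_k+O(\|F_k\|t_k).$$

Since $\|F_k\|^2\le Ct_k$, we obtain $I_k=\alpha F_k^TP_k\Delta y_k+O(t_k^2)$. Second, substituting for $\Delta y_k$ and then using (15),

$$\begin{aligned}I_k&=t_k(G_k-F_k)^Tu_k-\alpha\big(F_k^T\Delta F_k-G_k^T\Delta F_k-F_k^T\Delta G_k\big)\\&=t_k\|g_k\|-\frac\alpha2\Delta W_k+O(\vartheta_k^2\|F_k\|^2).\end{aligned}$$

We equate the two expressions and divide by $\alpha W_k$. Since $\Delta W_k/W_k=O(a_k)$ and $W_{k+1}/W_k\ge c$, we have $\Delta W_k/W_k=\Delta\log W_k+O(a_k^2)$. With $b_k=\|g_k\|/\|F_k\|$ and $v_k=F_k/W_k$, it follows that

$$c\,a_kb_k\le\tfrac12\Delta\log W_k+v_k^TP_k\Delta y_k+C\vartheta_k^2.\tag{18}$$

*Step 3 (the logarithmic term).* Telescoping within each run and using (17),

$$\sum_{\text{links}}\Delta\log W_k=\log\frac{\|F_{k_1}\|^2}{\|F_{k_0}\|^2}-\sum_{\substack{k_0\le k<k_1\\k\text{ not a link}}}\Delta\log\|F_k\|^2+O(Q).$$

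The first term is at most $L^2R_J^2/\eta^2$. For $k_0\le k<k_1$,

$$-\Delta\log\|F_k\|^2\le2Lt_k/\eta\le1+L^2t_k^2/\eta^2.$$

Hence (14) gives

$$\sum_{\text{links}}\Delta\log W_k\le CQ.\tag{19}$$

*Step 4 (the term containing $P_k$).* For critical $k$, put

$$\kappa_k=\Big(\frac{\|\Psi(y_k)\|}{\|F_k\|}+\|F_k\|\Big)^{1/2}.$$

Take $i<j$ in one run with $\sum_{k=i}^{j-1}a_k\le4$, and put $f=\|F_i\|$. We have $\|\Delta F_k\|\le La_k\|F_k\|$ and $La_k\le1/2$. So for $i\le k\le j$, we get $cf\le\|F_k\|\le Cf$, and both $x_k$ and $y_k$ lie within $O(f)$ of $x_i$.

The matrix $P_i$ is positive semidefinite with norm at most $2L$. For $w=y_k-y_i$, Assumption 4 and (13) therefore give

$$\|P_iw\|^2\le2Lw^TP_iw\le4L(G_k-G_i)^Tw+Cf^3\le Cf^2(\kappa_i+\kappa_k)^2.\tag{20}$$

Moreover, $\|v_k\|=O(1/f)$ and, for $k<j$, $\|\Delta v_k\|=O(a_k/f)$. Replacing $P_k$ by $P_i$ changes $v_k^TP_k\Delta y_k$ by $O(t_k)$, which is $O(a_k^2)$ by (15). Summation by parts gives

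$$\sum_{k=i}^{j-1}v_k^TP_i\Delta y_k=v_j^TP_i(y_j-y_i)-\sum_{k=i}^{j-1}(\Delta v_k)^TP_i(y_k-y_i+\Delta y_k).$$

Applying (20), we find

$$\sum_{k=i}^{j-1}v_k^TP_k\Delta y_k\le C\Big(\kappa_i+\kappa_j+\sum_{k=i}^{j-1}(a_k\kappa_k+a_k^2)\Big).\tag{21}$$

Cut each run, from left to right, into blocks with $1\le\sum a_k\le2$ and a remainder with $\sum a_k<1$. In each block, mark an index $i$ that minimizes $\kappa_i$. Then $\kappa_i\le\sum_{\text{block}}a_k\kappa_k$.

Inequality (21) applies between consecutive marks. The links of the run that are not covered in this way have $\sum a_k\le5$. Since $v_k^TP_k\Delta y_k=O(a_k)$, they contribute $O(1)$. Summing over the runs,

$$\sum_{\text{links}}v_k^TP_k\Delta y_k\le CQ+C\sum_{\text{critical}}a_k\kappa_k.\tag{22}$$

*Step 5 (conclusion).* Put $S=\sum_{\text{critical}}a_kb_k$. Critical indices that are not links contribute $O(Q)$ to $S$. Thus (14), (18), (19) and (22) give

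$$S\le CQ+C\sum_{\text{critical}}a_k\kappa_k.\tag{23}$$

Since $\Psi$ is $2L$-Lipschitz, (15) gives

$$\kappa_k\le C\big(\|\Psi(z_k)\|/\|F_k\|\big)^{1/2}+C\vartheta_k^{1/2}.$$

For $X\ge0$ and $Y>0$, we have $X\le Y+X^4/Y^3$ and $X\le Y+X^2/Y$. Apply these to the first and second square root, respectively, with $Y=\tau b_k$ and $\tau\in(0,1)$. Then

$$a_k\kappa_k\le C\tau a_kb_k+\frac C{\tau^3}\Big(\frac{t_k\|\Psi(z_k)\|^2}{\|g_k\|^3}+\frac{t_k\vartheta_k}{\|g_k\|}\Big).$$

At a critical index, $\|g_k\|\ge\eta$ and $\|z_k-x^*\|\le C$. By (12), the expression in parentheses is therefore at most

$$\frac{Ct_ku_k^T(z_k-x^*)+t_k^2}{\eta^2}+\vartheta_k^2.$$

Its sum is $O(Q)$ by (14). For a sufficiently small constant $\tau$, (23) becomes $S\le CQ+S/2$, so $S\le CQ$.

Finally, (9) gives $a_kb_k=t_k\|g_k\|/\|F_k\|^2\ge c\eta$ at every critical index. So there are $O(Q/\eta)$ critical indices, and there are only $O(Q)$ others. □

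We can now state the complexity bound.

**Theorem 8.** *Under Assumptions 2, 3 and 4, Algorithm 1 stops with*

$$N\le CR^2\varepsilon^{-3}$$

*and uses at most $C(1+R^2\varepsilon^{-3})$ evaluations of $F$. The constant depends only on $s,\sigma,\rho,L,M,D$.*

*Proof.* Apply Lemma 7 with $k_0=0$, any $k_1<N$, $\eta=\varepsilon$ and $R_J=R$. Since $r_0=1$, we have $Q=R^2/\varepsilon^2$. This proves the bound on $N$.

By Lemma 5(3), iteration $k$ uses $O(1+\log r_k)$ evaluations. This is $O(1)$ for regular $k$, which also settles the case $N=0$. By (10), it is $O(\log(2/\varepsilon))$ for the $O(R^2\varepsilon^{-2})$ other indices and for the final iteration. Since $N\ge1$ implies $R\ge\varepsilon/L$, the second bound follows. □

**Proposition 9.** *If Assumptions 2 and 3 hold and $sL\le1$, then $N\le CR^2\varepsilon^{-2}$.*

*Proof.* For all but $O(R^2\varepsilon^{-2})$ indices $k<N$, both $k-1$ and $k$ are regular. For such $k$, (9) and (10) give $\|e_k\|\le Ct_{k-1}$. Since $sL\le1$,

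$$\|g_k-F_k\|^2\le\|d_k\|^2=\|F_k\|^2+\|e_k\|^2.$$

By (8), this yields $\|g_k\|^2\le2\|g_k\|(t_k/\alpha_k+\|e_k\|)+\|e_k\|^2$. Hence $\varepsilon<\|g_k\|\le C(t_k+t_{k-1})$, and (7) completes the proof. □

*Remark 10.* The weight of [4] is $\gamma_k=\lambda_k+(1-\lambda_k)\|F(z_k)\|$ with $0<\lambda_{\min}\le\lambda_k\le1$. With it, the standard argument gives $N=O(R^2\varepsilon^{-2})$ for every $s$, with a constant that also depends on $\lambda_{\min}$. Indeed, the proof of (10) gives $r_k\le1+L/(\sigma\lambda_{\min})$. The trial points and weights are then bounded, so $\alpha_k\ge c$ and $t_k\ge c\|F_k\|^2/\|g_k\|\ge c\|F_k\|$.

## 4. Worst-Case Examples

In this section, we show that Theorem 8 cannot be improved when $sL>1$. Constants now depend only on $s,\sigma,L$. Fix $m>1$ with $2m^2-m<s^2L^2$, and identify $\mathbb R^4$ with $\mathbb C^2$.

*Problem 11.* For small $\omega,\nu>0$, let $F(x)=Ax$, where

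$$sA=B=\operatorname{diag}(\mathrm i\omega,\zeta),\qquad\zeta=m+\mathrm i\sqrt{m^2-m+\omega^2+\nu}.\tag{24}$$

This map is monotone, and its only zero is $0$. It is $L$-Lipschitz when $\omega$ and $\nu$ are small.

The first block is the slow rotation familiar from lower bounds for the extragradient method [10]. The second block nearly cancels the contribution of the first to the left side of (3). The proof shows that the iteration itself maintains this cancellation.

**Theorem 12.** *Let $sL>1$. There is $c>0$ such that, whenever $0<\varepsilon\le c\min\{1,R\}$, some $L$-Lipschitz instance of Problem 11 satisfies*

$$N\ge cR^2\varepsilon^{-3}$$

*for a nonempty open set of initial points with $\|x_0\|\le R$.*

*Proof.* We first study the iteration with $\alpha_k=s$ imposed and without stopping tests. Afterwards we check that Algorithm 1 follows it. Put $\ell_k=-g_k^Td_k/\|g_k\|^2$. Then

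$$g_k=(I-B)F_k+Be_k,\qquad F_{k+1}=\big(I-\ell_k(B-B^2)\big)F_k-\ell_kB^2e_k.\tag{25}$$

Below, $o(\cdot)$ refers to $(\omega,\nu)\to0$ and is uniform in $k$. With $K=(m^2-m)(2m-1)^2$,

$$\operatorname{Re}(\zeta-\zeta^2)=\omega^2+\nu,\quad|\zeta-\zeta^2|^2=K+o(1),\quad|1-\zeta|^2=(m-1)(2m-1)+o(1).$$

Write $F_k=(U_k,V_k)\in\mathbb C^2$, and define $q_k$ by

$$|U_k|^2=(m-1)|V_k|^2\exp(4m\nu q_k/K).$$

We claim that, for small $\omega$ and $\nu$, the conditions

$$\tfrac12\le q_k\le2,\qquad\|e_k\|\le\nu^{3/2}\|F_k\|\tag{26}$$

pass from $k$ to $k+1$. Under (26), the first equation in (25) gives

$$-g_k^Td_k=|U_k|^2-(m-1)|V_k|^2+O(\nu^{3/2})|U_k|^2,\qquad\|g_k\|^2=(2m+o(1))|U_k|^2.$$

Consequently,

$$\ell_k=\frac{2\nu}K\big(q_k+o(1)\big).\tag{27}$$

The second equation in (25) now gives

$$\begin{aligned}\Delta\log|U_k|^2&=-2\ell_k\omega^2+O(\nu^2\omega^2),\\\Delta\log|V_k|^2&=-2\ell_k(\omega^2+\nu)+K\ell_k^2+o(\nu^2).\end{aligned}\tag{28}$$

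Subtracting these and using (27), we obtain

$$\Delta q_k=\frac\nu m\big(q_k(1-q_k)+o(1)\big).$$

For small $\omega$ and $\nu$, this increment is positive on $[1/2,3/4]$, negative on $[3/2,2]$, and always smaller than $1/4$ in absolute value. Hence $q_{k+1}\in[1/2,2]$.

Next, $\Delta F_k=O(\nu)\|F_k\|$, so $\beta_{k+1}=O(\nu)$. Also

$$\Pi_{k+1}d_k=\Pi_{k+1}(\Delta F_k+e_k)=O(\nu)\|F_k\|.$$

Thus $\|e_{k+1}\|=O(\nu^2)\|F_{k+1}\|\le\nu^{3/2}\|F_{k+1}\|$, and the claim follows.

Choose $x_0$ with $1/2<q_0<2$ and $3\varepsilon<|U_0|<4\varepsilon$. These points form a nonempty open set, and (26) holds at $k=0$ because $e_0=0$. By (27) and (28),

$$|U_0|/2\le|U_k|\le|U_0|\qquad\text{for }0\le k\le c/(\nu\omega^2).$$

In this range, both $\|F_k\|$ and $\|g_k\|$ are at least $|U_k|>\varepsilon$, so neither stopping test is met.

The first trial step is accepted provided $\ell_k\ge\sigma s\|d_k\|^2/\|g_k\|$. The right side is $O(\varepsilon)$. By (27), it therefore suffices to take $\nu=C_0\varepsilon$ with a large constant $C_0$.

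Finally, take $\omega=5s\varepsilon/R$. The hypothesis on $\varepsilon$ makes $\nu$ and $\omega$ as small as required, and

$$\|x_0\|=s\Big(\frac{|U_0|^2}{\omega^2}+\frac{|V_0|^2}{|\zeta|^2}\Big)^{1/2}\le\frac{5s\varepsilon}\omega=R.$$

Hence $N\ge c/(\nu\omega^2)$, which is of order $R^2\varepsilon^{-3}$. □

*Remark 13.* The matrix depends on $\varepsilon$, as is usual for worst-case bounds. No backtracking occurs during these iterations. The proof uses only $\gamma_k\le\|F(z_k)\|$, so it also covers the weight of [3]. For the value $s=0.5$ used in [5], the condition is $L>2$.

## 5. Application in Singular Equations

The singular test problem in [5] has components $x_i-\sin x_i$. It satisfies the following condition with $p=3$.

*Assumption 14.* There are $p\ge2$ and $\mu>0$ such that $\|F(x)\|\ge\mu\min\{1,\operatorname{dist}(x,X^*)\}^p$ for all $x$.

**Theorem 15.** *(1) Under Assumptions 2, 3, 4 and 14, we have $N\le C\varepsilon^{-3+2/p}$, where $C$ depends only on $s,\sigma,\rho,L,M,D,p,\mu$.*

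*(2) Let $sL>1$, $M>0$, $D>0$ and $p\ge2$. There are $\mu,c>0$ such that, for every sufficiently small $\varepsilon$, some equation and initial point in $\mathbb R^4$ satisfy these four assumptions and have $N\ge c\varepsilon^{-3+2/p}$.*

*Proof.* (1) Put $R_j=2^{-j}D$. For each $j\ge0$ with $R_j>\varepsilon^{1/p}$, let

$$J_j=\{k<N:R_j/2<\operatorname{dist}(x_k,X^*)\le R_j\},\qquad\eta_j=\mu\min\{1,R_j/4\}^p.$$

By (7), $J_j$ is an interval. On it, $\|F_k\|\ge\eta_j\ge cR_j^p$.

If $k\in J_j$ and $\|g_k\|<\eta_j$, then $\operatorname{dist}(z_k,X^*)<R_j/4$. Hence $\|x_k-z_k\|>R_j/4$, and (8) gives $t_k\ge cR_j^2$. By (7), there are at most $CR_j^{-2}\le CR_j^{2-2p}$ such indices. Also $\log r_k\le C\log(2/\varepsilon)$ by (10). Lemma 7 therefore gives

$$\#J_j\le C\big(R_j^{2-3p}+R_j^{-p}\log(2/\varepsilon)\big).$$

The sum over these $j$ is $O(\varepsilon^{-3+2/p}+\varepsilon^{-1}\log(2/\varepsilon))=O(\varepsilon^{-3+2/p})$.

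The remaining indices satisfy $\operatorname{dist}(x_k,X^*)\le\min\{D,\varepsilon^{1/p}\}$. Lemma 7 with $\eta=\varepsilon$ bounds their number by the same order.

(2) Choose $L'\in(1/s,L)$ and $R=\varepsilon^{1/p}$. Take $A$ and $x_0$ from Theorem 12 with $L'$ in place of $L$. The smallest singular value of $A$ is $\omega/s=5R^{p-1}$. Define

$$F(x)=Ax+c_0H(x),\qquad H(x)=\phi(\|x\|-2R)\frac x{\|x\|},\qquad\phi(t)=\frac{t_+^p}{1+t_+^p},$$

where $t_+=\max\{t,0\}$ and $H(0)=0$. The map $H$ is the gradient of a convex radial function, so $F$ is monotone.

Since $p\ge2$, the function $\phi'$ is bounded and Lipschitz. The ratios $\phi(t)/t$, $\phi(t)/t^2$ and $\phi'(t)/t$ are bounded for $t>0$. Hence $H$ and $H'$ are Lipschitz uniformly in $R$, and Assumptions 2 and 4 hold for a small fixed $c_0>0$.

Because $x^TAx\ge0$, we have

$$\|F(x)\|\ge\max\{\|Ax\|,\ c_0\phi(\|x\|-2R)\}.$$

For $\|x\|\le4R$, the first entry is at least $5R^{p-1}\|x\|\ge c\|x\|^p$. For $\|x\|\ge4R$, the second is at least $c_0\phi(\|x\|/2)\ge c\min\{1,\|x\|\}^p$. So $X^*=\{0\}$, and Assumption 14 holds with $\mu$ independent of $\varepsilon$.

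During the iterations counted in Theorem 12, $\|x_k\|\le R$ and $\|z_k-x_k\|=O(\varepsilon)\le R$. Thus $H$ vanishes at every point evaluated, and these iterations are unchanged. It follows that $N\ge cR^2\varepsilon^{-3}=c\varepsilon^{-3+2/p}$. □

## 6. Conclusions

On solvable monotone equations with Lipschitz function and Jacobian, the convergence theorem of Guo and Wan can be strengthened to a dimension-free $O(\varepsilon^{-3})$ bound on iterations and function evaluations. When $sL>1$, it can be strengthened no further, even for linear systems. In that regime, the guarantee for the weight (4) is worse by a factor of order $1/\varepsilon$ than the $O(\varepsilon^{-2})$ guarantee for the weight it replaced.

An error bound of order $p\ge2$ lowers the exponent to $3-2/p$, which is $7/3$ for cubic singularities. This exponent is again sharp when $sL>1$ and the error bound constant is small enough.

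These are worst-case statements over classes of equations. They do not determine the asymptotic rate on one fixed equation, and the $O(\varepsilon^{-3})$ bound is not claimed for nonsmooth equations.
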